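# Optimal Space-Bounded Computation with Assemblies and Fading Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadimitriou and Vempala showed that a constant number of randomly connected brain areas, each with $n$ neurons of which $k\approx\sqrt n$ fire at a time, can simulate computation in space $O(\sqrt n)$, and asked whether more is possible. We determine how much more. Let $p$ be the connection probability, let $\tau$ be the number of steps in which fading undoes one Hebbian potentiation, and let $N=p\cdot\min\{n^2,k^2\tau\}$. We prove that such a brain can simulate randomized computations of up to exponential length in space $\Omega(N\log n)$, with polynomial slowdown. It is steered by a controller with $O(\log n)$ bits of memory, which only inhibits areas, opens and closes fibers, calls for random stimuli, and observes one bit of the brain per step. We assume that $kp\ge C\ln n$, $p\le 1/2$ and $k\le n^{1-\Omega(1)}$, that plasticity is between an inverse polynomial and one, and that $\tau\ge C$ is a known ratio of polynomially bounded integers. We also prove a matching upper bound: no such controller can learn more than $O(N\log n)$ bits in polynomial time and keep them for an equally long time. Thus, for $\tau\ge(n/k)^2$, the space is $\Theta(\log n)$ bits per synapse. If weights saturate at a suitable polynomial in $k$, space $\Omega(N)$ is still attained.

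## 1 Introduction

A brain area of the size contemplated by Papadimitriou and Vempala [6] has ten million excitatory neurons and at least a hundred billion synapses. As a computer, it has so far been credited with a tape of a few thousand squares. This paper is about the difference between these numbers.

In the model of [6], areas of $n$ neurons are joined by random graphs of density $p$. At each step the $k$ most stimulated neurons of an area fire, an operation called *cap*. A synapse whose two ends fire in succession has its weight multiplied by $1+\beta$. From these ingredients one obtains *assemblies*, sets of about $k$ neurons that act as a unit, and from assemblies a Turing machine with $O(\sqrt n)$ tape squares. The sixth open question of [6] asks for randomized computation in larger space, with a constant number of areas.

It is not obvious that the number of synapses should have any bearing on the answer. Neurons fire $k$ at a time, so every use of a fiber alters some $k^2p$ synapses together. Plasticity cannot be turned off, so reading a memory changes it. And the wiring is random, so no neuron has an address.

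**Fading.** There is one more obstacle. To allow erasure, [6] lets all weights fade: at each step a weight is divided by $1+\beta'$, until it returns to one. One potentiation is then undone in
$$\tau=\frac{\ln(1+\beta)}{\ln(1+\beta')}\approx\frac{\beta}{\beta'}$$
steps, and whatever is to last must be rehearsed. In $\tau$ steps only about $k^2p\tau$ synapses of a fiber can be visited. This suggests that the number of useful synapses is
$$N=p\cdot\min\{n^2,\;k^2\tau\}.$$

**The memory of a brain.** We prove that each of these synapses, up to a constant factor, can be made into a separate rewritable memory cell. Assume that $kp\ge C\ln n$, $p\le 1/2$, $k\le n^{1-\Omega(1)}$ and $n^{-O(1)}\le\beta\le1$, and that $\tau\ge C$ is a ratio of polynomially bounded integers. Then a brain with a constant number of areas simulates randomized computation in space $\Omega(N\log n)$, with polynomial slowdown and for up to $\exp(n^3)$ steps (Theorem 11). Conversely, it cannot learn more than $O(N\log n)$ bits in polynomial time and then keep them for as long again (Theorem 2).

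For $k=\sqrt n$, the space therefore grows from order $np\log n$ at constant $\tau$, which already exceeds $\sqrt n$, to order $n^2p\log n$ at $\tau\ge n$. The strength $\beta$ of plasticity enters the answer only through $\tau$.

Like the simulation in [6], ours is directed from outside. The interpreter of [6] keeps a name for every assembly and can fire any of them at will, and new assemblies are assumed to be random sets. Our controller has $O(\log n)$ bits of memory and cannot name a neuron or an assembly. It knows the parameters, including $\tau$, but not the graph. The sets it works with are produced by the cap, and its only source of chance, besides the graph and ties in the cap, is random sensory stimuli.

**Rehearsal without recall.** The spikes of $\tau$ steps carry $O(\tau k\log n)$ bits. When $\tau\le(n/k)^2$, this is less than the claimed memory by a factor of order $kp$. So the memory cannot be preserved by recalling it and writing it back.

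Instead we use the fact that potentiation and fading are both multiplicative. A synapse that is potentiated exactly once every $\tau$ steps keeps its weight, *whatever that weight is*. We divide the neurons into blocks and fire every pair of blocks in turn, on a schedule that does not depend on what is stored.

**Reaching one synapse.** Fading also supplies the means of selection. A synapse potentiated twice in every period gains weight, and one potentiated once does not. Playing several $k$-sets in rotation therefore singles out their intersection. This lets us compute with sets of fewer than $k$ neurons, then with single neurons, and finally with single synapses. Addresses are provided by a long path, which the brain finds and marks in its own wiring.

These are results about the power of the model, and we do not suggest that animals compute in this way. The slowdown is a polynomial of high degree, and the recurrent synapses are not used. The factor $\log n$ relies on exponentially large weights; with weights bounded by a polynomial in $k$ we obtain space $\Omega(N)$.

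### Related work

The Assembly Calculus of Papadimitriou, Vempala, Mitropolsky, Collins and Maass [7] develops the system of [6], and its simulation handles at most about $n/k$ tape squares (see also [1]). Dabagia, Papadimitriou and Vempala [2] replace the interpreter by long-range interneurons, and simulate up to $n/2k$ tape operations. Their control mechanism is more biological than ours. All these constructions spend an assembly on each tape square, and we know of no published bound beyond $n/k$. From [6] we borrow the use of rehearsal against fading, and the chain of sets that passes back and forth between two areas.

Associative memories with capacity proportional to the number of synapses go back to Willshaw, Buneman and Longuet-Higgins [12]; see Fusi's survey [4]. There the patterns are imposed from outside, and the question is how many can be retrieved. Here the network must create its own addresses, and must overwrite cells exponentially many times. Valiant's neuroids [9] compute in random graphs, but have programmable synaptic updates. Wei and Koulakov [11] showed, in a different model, that unstructured noise can rehearse memories without activating them. Our scheme also owes something to hardware: to the refresh cycle of dynamic memory, and to selection by coincidence in magnetic cores [3].

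## 2 Model

A brain has a constant number of areas with $n$ neurons each. Some ordered pairs of areas are joined by a *fiber*, a bipartite directed graph in which each synapse is present independently with probability $p$. A *sensory* area has no incoming synapses. It has a *stimulus*, a uniformly random set of $k$ of its neurons, which stays the same until a new one is requested. Every other area has recurrent synapses drawn from $G_{n,p}$, and these are always enabled.

At each step some areas are inhibited, as in [7], and some fibers are enabled. A synapse is *active* if it is enabled and its tail fired in the previous step. An inhibited area is silent, and an uninhibited sensory area fires its stimulus. In any other uninhibited area the *cap* fires: the $k$ neurons with the largest total weight of active incoming synapses. Ties are broken uniformly at random, as in [2, 8].

An active synapse whose head fires is *hit*. Weights start at one. At the end of each step every weight $w$, enabled or not, becomes
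$$\min\Big\{W,\ \max\Big\{1,\ \frac{w(1+\beta)^{h}}{1+\beta'}\Big\}\Big\},$$
where $h=1$ if the synapse was hit and $h=0$ otherwise. The rule of [6] has $W=\infty$; we call a finite $W$ a *ceiling*. Put $\lambda=1+\beta$, and call $\ell=\log_\lambda w$ the *level* of the synapse. Below the ceiling,
$$\ell\leftarrow\max\{0,\ \ell+h-1/\tau\}.\tag{1}$$

The *controller* is a machine with $O(\log n)$ bits of memory, a one-way input and a one-way output. At each step it chooses the inhibited areas and the enabled fibers, and may request new stimuli. It may also read an input symbol and write an output symbol. All it learns about the brain comes from one *reader*, which is tuned to the first cap that ever fires in a designated area. After each step the reader reports whether more than half of that set has just fired.

We will need the Chernoff bound: a binomial variable with mean $\mu$ deviates from it by $\delta\mu$ or more with probability at most $2e^{-\delta^2\mu/3}$, for $\delta\le1$.

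▶ **Lemma 1.** *Let $kp\ge40\ln n$. With probability at least $1-n^{-k}$, for every $J\ge k$, any two $J$-sets at the two ends of a given fiber are joined by between $pJ^2/2$ and $2pJ^2$ synapses. The upper bound also holds for recurrent synapses.*

**Proof.** The failure probability is at most $\sum_{J\ge k}2n^{2J}e^{-pJ^2/12}\le\sum_{J\ge k}2n^{-4J/3}\le n^{-k}$. ◀

## 3 Bounding the Memory of a Brain

In the *recall task* with length $B$ and deadline $T$, a uniformly random string in $\{0,1\}^B$ is available as input during the first $T$ steps only. The controller must write nothing during the first $2T$ steps, and must then write the string.

▶ **Theorem 2** (Upper bound). *Let $kp\ge40\ln n$ and $\tau\ge1$, and consider a brain with $f=O(1)$ fibers, counting recurrent graphs, and any $W$. With probability at least $1-fn^{-k}$ over the graph, every controller solves the recall task with deadline $T\ge n$ with probability at most*
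$$2^{\,O(N\log T)-B}.$$
*If $\log_\lambda W$ is polynomially bounded and $\tau$ is a ratio of polynomially bounded integers, then $\log T$ can be replaced by $\log n$. The controller may be randomized and may know the graph.*

**Proof.** Fix a graph that satisfies Lemma 1. It has at most $2fn^2p$ synapses, and at most $2fk^2p$ of them are hit in any step.

Let $A_t$ be the number of synapses with positive level after step $t$. In that step, the level of such a synapse changed by at most $h-1/\tau$, and the level of any other synapse did not increase. Summing over all synapses and all $t\le2T$ gives
$$0\le 4fk^2pT-\frac1\tau\sum_{t\le2T}A_t .$$
Hence some $t\in(T,2T]$ has $A_t\le4fk^2p\tau$, and so $A_t\le4fN$. Consider the first such $t$.

A positive level has the form $\ell_0+u-v/\tau$, where $\ell_0\in\{0,\log_\lambda W\}$ and $u,v$ are integers in $[0,2T]$. So the weights at time $t$ are described by $O(N\log T)$ bits. The firing sets, the stimuli, the reader's set and the controller's state take $O(k\log n)$ more bits, and $k\le N$. The configuration at time $t$ therefore lies in a fixed set $\Gamma$ of size $2^{O(N\log T)}$.

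Given the configuration $\gamma$, the subsequent output has a law $\pi_\gamma$ that does not depend on the input. The probability of success is at most $2^{-B}\sum_x\sum_{\gamma\in\Gamma}\pi_\gamma(x)\le2^{-B}|\Gamma|$.

Under the additional hypotheses a level has only polynomially many possible values, whatever $T$ is. This gives the last bound. ◀

## 4 Computing with Sets of Neurons

We turn to the simulation. Fix an integer $a\ge2$, and assume from now on that $n\ge C$ and
$$kp\ge C\ln n,\quad p\le\tfrac12,\quad k\le n^{1-1/a},\quad n^{-a}\le\beta\le1,\quad \tau\ge C,\tag{2}$$
with $\tau$ a ratio of two integers that are at most $n^a$. The constant $C$ depends on $a$ and is chosen last. Constants in $O(\cdot)$ depend only on $a$, and WHP means with probability $1-O(n^{-a-3})$. Fix also an integer $2\le q\le n$, the number of digits that a memory cell will distinguish. We take $W=\infty$ until Section 5.1.

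**The brain.** There are six *work areas* $X,X^*,Y,Y^*,Z,Z^*$, and the reader watches $Z$. They are joined by:

- the *memory fiber* $X\to Y$;
- the *chain fibers* $X\rightleftarrows X^*$ and $Y\rightleftarrows Y^*$;
- the *probe fibers* $Z\rightleftarrows Z^*$, and $A\to Z$ for each $A\in\{X,X^*,Y,Y^*\}$.

Let $r=a(a+5)$. Each work area also receives fibers from $O(1)$ sensory areas of its own. Of these, $r$ are *sources*, whose stimuli will be redrawn. The others keep their stimuli forever. Such an area, together with the synapses leaving its stimulus, is a *register*. Since $(1-p)^k\le n^{-C}$, WHP each neuron of a work area has a synapse from each of the area's registers. We assume this.

Areas are inhibited and fibers disabled except where we say otherwise. No work area will fire in two consecutive steps, so recurrent synapses never affect a cap.

**Frames.** Time is divided into *frames*, and frame $s$ ends at step $t_s=\lfloor s\tau\rfloor$. We will use only that $|t_s-s\tau|\le2$. If a synapse is hit $h_s$ times in frame $s$, its *nominal level* is the integer defined by
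$$L_0=0,\qquad L_s=\max\{0,\ L_{s-1}+h_s-1\}.$$
During frame $s+1$, "nominal level" means $L_s$. One hit per frame preserves it, two raise it by one, and none lowers it by one if it is positive. The true level never drifts away from it.

▶ **Lemma 3.** *Throughout frame $s+1$, we have $L_s-2\le\ell\le L_s+h_{s+1}+2$.*

**Proof.** Both quantities obey Lindley's recursion [5]. Unrolling it gives
$$\ell(t)=\max_{u\le t}\Big(\text{hits in }(u,t]-\frac{t-u}{\tau}\Big),\qquad L_s=\max_{v\le s}\Big(\text{hits in }(t_v,t_s]-(s-v)\Big).$$
Let $t_s\le t\le t_{s+1}$. For the lower bound take $u=t_v$ with $v$ optimal, and note that $(t-t_v)/\tau\le s-v+2$. For the upper bound, the terms with $u\ge t_s$ are at most $h_{s+1}$. If $t_v\le u<t_{v+1}\le t_s$, then $(t-u)/\tau\ge s-v-2$, so the term is at most $L_s+h_{s+1}+2$. ◀

Define
$$g=\lceil\log_\lambda5k\rceil+6r+4,\qquad G=6gq,\qquad H=4rG .$$
These are polynomially bounded, and $\lambda^g\le k^2$. At most four fibers into an area will be enabled at once. Apart from the *link synapses* of Section 5, no synapse will be hit more than $6r$ times in a frame. Since $\lambda^{g-2}>4k\lambda^{6r+2}$, Lemma 3 yields the following rule.

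> **(D)** Suppose neuron $i$ has an active synapse of nominal level at least $L+g$, while all active synapses into $i'$ are non-link synapses of nominal level at most $L$. Then $i$ has larger input than $i'$.

**Registers.** A fiber or register is *clear* if all its levels are zero. A register *holds* a $k$-set $K$ if its synapses into $K$ share a nominal level of at least $H$, and its other synapses have level zero. To *drive* $K$ is to fire the register's stimulus and enable its fiber. By (D), the cap is then $K$. This remains true with other fibers enabled, provided that their active synapses into neurons outside $K$ have nominal level at most $H-g$.

Suppose $K'$ and $K$ are held at the two ends of a fiber. Driving $K'$, and one step later driving $K$ with the fiber enabled, hits exactly the fiber's synapses in $K'\times K$. We call this *hitting the rectangle* $K'\times K$.

A holding register at nominal level exactly $H$ is driven once in each frame in which it has no other use. Every basic operation below lasts $O(H)$ frames and is followed by a pause of $O(H)$ frames. During the pause, holding registers sink back to nominal level $H$. Source fibers, probe fibers and registers that are no longer needed stay disabled until they are clear. Thus each operation starts from rest, and non-link levels are always $O(H)$. The controller follows all this with $O(1)$ counters.

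▶ **Lemma 4** (Capture). *Suppose a cap $K$ fires with input from a clear register $\rho$, and possibly from other sets that can be fired again at will. Suppose nothing else hits the synapses from these sets into neurons outside $K$. Then $\rho$ can be made to hold $K$ in $H$ frames.*

**Proof.** Repeat the step twice per frame for $g$ frames, with consecutive repetitions less than $\tau$ steps apart. Between repetitions, every active synapse into $K$ gains a level and loses less than one. Active synapses into other neurons can only fade. Each neuron of $K$ has an active synapse, from $\rho$. By induction, the inputs of $K$ strictly increase and the other inputs do not, so $K$ fires every time.

Now $\rho$ has nominal level $g$ on $K$ and zero elsewhere, so by (D) it fires $K$ on its own. Let it do so twice per frame for $H-g$ more frames. ◀

The run begins by capturing, in each work area, the caps $F_1,\dots,F_r$ of $r$ clear registers, each firing alone. These *fillers* are held forever. Write $O$ and $O^*$ for the filler $F_1$ of $Z$ and of $Z^*$. The reader is tuned to $O$.

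▶ **Lemma 5.** *WHP the following hold.*

1. *In each work area $F_1\cap\dots\cap F_r=\emptyset$, and in $Z$ we have $|O\cap F_2|\le k/2$.*
2. *Every neuron of $X,X^*,Y,Y^*$ has a synapse into $O$.*
3. *The probe synapses between $O$ and $O^*$ form a strongly connected graph.*

**Proof.** By symmetry, the fillers are independent uniform $k$-sets, and they are independent of the probe fibers. The two statements in (1) fail with probability at most $n(k/n)^r\le n^{-a-4}$ per area and $(4k/n)^{k/2}$, respectively. Statement (2) fails with probability at most $4ne^{-kp}$.

For (3), consider a nonempty proper subset with $s$ vertices in $O$ and $s^*$ in $O^*$. Put $u=\min\{s,k-s\}$ and $u^*=\min\{s^*,k-s^*\}$. The number of potential synapses leaving it is
$$s(k-s^*)+s^*(k-s)\ge k(u+u^*)/2,$$
and it is $k^2$ if $u=u^*=0$. There are at most $4k^{u+u^*}$ subsets with given $u,u^*$. So some subset has no outgoing synapse with probability $O(ke^{-kp/2})$. ◀

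The cap always has exactly $k$ neurons, so a smaller set needs an indirect representation. We say that $S$, with $|S|\le k$, is *stored* if registers hold sets $K_1,\dots,K_r$ with
$$S\subseteq K_\nu\subseteq S\cup F_\nu\qquad(1\le\nu\le r).$$
By Lemma 5(1), $S=K_1\cap\dots\cap K_r$. The fillers store the empty set, and a held $k$-set stores itself.

▶ **Lemma 6** (Imprint). *Let $\Phi$ be a clear probe fiber or register, and let $1\le L\le2G$. Let $S'$ and $S$ be sets at its tail and head, each an intersection of at most $2r$ held sets; for a register, $S'$ is its stimulus. In $(2r-1)L$ frames we can give the synapses of $\Phi$ nominal level $L$ on $S'\times S$ and nominal level zero elsewhere.*

**Proof.** Allowing repetitions, write $S'\times S$ as the intersection of exactly $2r$ rectangles that can be hit. For $L$ frames, hit each of them once per frame. Synapses in $S'\times S$ reach nominal level $(2r-1)L\le H-g$, and all others reach at most $(2r-2)L$. Now leave $\Phi$ disabled for $(2r-2)L$ frames. ◀

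Up to three imprints, on different fibers, will be run concurrently and timed to end together.

▶ **Lemma 7** (Set operations). *Let $R,S$ be stored in a work area, and let $F$ be held there. Without disturbing them, we can:*

1. *hold a $k$-set $\mathtt{pad}(S,F)$ that contains $S$ and is contained in $S\cup F$;*
2. *store any intersection of at most $2r$ held sets, in particular $R\cap S$;*
3. *store $R\cup S$, if it has at most $k$ elements;*
4. *test whether $S$ is empty, if the area is one of $X,X^*,Y,Y^*$.*

**Proof.** Let $E$ be a set of at most $k$ neurons. Suppose we arrange a step in which the neurons with an active synapse of nominal level $2g$ are exactly those of $E$, and all other active synapses have nominal level zero. Add input from a register imprinted with $F$ at level $g$, and from a clear register. By (D), the neurons of $E$ beat all others, and those of $F$ beat everything outside $E\cup F$. So the cap lies between $E$ and $E\cup F$, and Lemma 4 captures it. Doing this with $F=F_1,\dots,F_r$ in turn stores $E$.

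For (1) and (2), imprint $E$ on a register at level $2g$. For (3), imprint $R$ and $S$ on two registers.

For (4) we need one more operation. Imprint $S\times O$ at level $2g$ on the probe fiber into $Z$, and drive one of the $k$-sets that store $S$. The same argument then stores the set of out-neighbors of $S$ in $O$. Likewise we can pass from a stored subset of $O$ to its out-neighbors in $O^*$, and back.

Let $E$ be the set of out-neighbors of $S$ in $O$. Repeat $k$ times: add to $E$ the neurons of $O$ reachable from it in two steps through $O^*$. If $S$ is empty, $E$ stays empty. Otherwise $E$ starts nonempty by Lemma 5(2), and grows until it equals $O$ by Lemma 5(3). Finally drive $\mathtt{pad}(E,F_2)$. This set is $F_2$ in the first case and $O$ in the second, and the reader tells them apart. ◀

**Single neurons.** Pair each source of an area with a register reserved for it. The operation $\mathtt{sample}$ requests a new stimulus in each source. For each $\nu$, it fires source $\nu$ together with its register and captures the cap $K_\nu$. It then stores $K_1\cap\dots\cap K_r$ and clears the fibers it used. Given the graph and the register stimuli, successive samples are independent and identically distributed, and their law depends only on these fibers.

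The law is far from uniform, since it favors neurons with many synapses from the registers. Nevertheless it reaches every neuron.

▶ **Lemma 8** (Sampling). *There is a constant $b=b(a)$ such that WHP, for every neuron $i$ of a work area, $\mathtt{sample}$ returns exactly $\{i\}$ with probability at least $n^{-b}$.*

**Proof.** Let $\sigma=\sqrt{3(a+5)kp\ln n}$ and $\delta=\sigma/(kp)$; a large $C$ makes $\delta$ as small as we wish. Fix $i$, and condition on the register stimuli and on all synapses into $i$. Except with probability $O(n^{-a-5})$, neuron $i$ has at least $kp-\sigma$ synapses from each reserved register, and between $(1-\delta)np$ and $(1+\delta)np$ in-neighbors in each source.

Call a stimulus of a source *favorable* if it contains more than $kp+3\sigma$ in-neighbors of $i$. If $i$ has $d$ in-neighbors in the source, the number contained in a random stimulus is hypergeometric, with probabilities $\phi(x)$ satisfying
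$$\frac{\phi(x+1)}{\phi(x)}=\frac{(d-x)(k-x)}{(x+1)(n-d-k+x+1)} .$$
For $|x-kp|\le4\sigma$, the four factors are $p(n-k)$, $k(1-p)$, $kp$ and $(n-k)(1-p)$, each up to a factor $1+O(\delta)$. So the ratio is $1+O(\delta)$. The mode is within $2\sigma$ of $kp$ and has probability at least $1/(k+1)$. Moving at most $6\sigma$ places from it, we find that a stimulus is favorable with probability at least
$$\frac{e^{-O(\delta\sigma)}}{k+1}=n^{-O(1)} .$$

Now draw the $r$ stimuli conditioned on being favorable. This conditioning does not involve the synapses into other neurons, and we average over those as well. Neuron $i$ has input above $2kp+2\sigma$ in each of the $r$ caps. Except with probability $O(n^{-a-4})$ no other neuron does, and then $i\in\bigcap K_\nu$.

The sets $K_\nu\setminus\{i\}$ are independent, and their laws are symmetric in the remaining $n-1$ neurons. So they have a common element with probability at most $n(k/(n-1))^r=O(n^{-a-4})$.

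Thus $\bigcap K_\nu\ne\{i\}$ with averaged probability $O(n^{-a-4})$. By Markov's inequality, for all graphs outside a set of probability $O(n^{-a-4})$, favorable stimuli yield $\{i\}$ with probability at least $1/2$. For these graphs, unconditioned stimuli yield $\{i\}$ with probability $n^{-O(1)}$. A union bound over $i$ completes the proof. ◀

In the areas $X,X^*,Y,Y^*$ we define an operation $\mathtt{pick}$. It samples until it gets a nonempty set $S$. It then draws $n^{b+5}$ more samples $S'$, replacing $S$ by $S\cap S'$ whenever this is nonempty. Each round leaves a singleton with probability at least $n^{-b}$. So the result is a singleton except with probability $e^{-n^5}$, and every neuron is returned with probability at least $n^{-b}$. Lemma 7 lets us test two stored neurons for equality, and test a neuron for membership in a stored set.

To *search* for a neuron with a testable property is to call $\mathtt{pick}$ until one turns up. Every such loop, including the first loop of $\mathtt{pick}$, is cut off after $n^{b+5}$ tries. If the object sought exists, the loop fails with probability at most $e^{-n^5}$.

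Below we estimate probabilities for the *ideal run*, in which all operations return what they should and no loop is cut off. The real run agrees with it until a loop fails or one of our WHP events does.

## 5 Computing with Synapses

Registers provide only a constant number of variables. To use the memory fiber we must keep it from fading, reach its synapses one at a time, and give them addresses. Let
$$m=\min\{\lfloor n/k\rfloor-1,\ \lfloor\sqrt\tau/10\rfloor\},$$
so that $m\ge2$ and $mk\ge\min\{n,k\sqrt\tau\}/20$.

**Chains.** We build disjoint $k$-sets $P_0,\dots,P_m$ in $X$ and disjoint $k$-sets $P_1^*,\dots,P^*_{m-1}$ in $X^*$, which we call *blocks*. The blocks $P_0$ and $P_1$ are held in registers forever. All blocks but $P_0$ are arranged in a chain
$$P_1\to P_1^*\to P_2\to P_2^*\to\dots\to P_m .$$
The *link synapses* are those from a block to its successor, and those from the register of $P_1$ into $P_1$. Once built, they have nominal level at least $H$. The other synapses of the chain fibers are never hit.

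Suppose that every neuron of a block has a synapse from the preceding block. To *walk* the chain, drive $P_1$ and enable the two chain fibers alternately. By (D), the blocks fire in order. The part of the chain built so far is walked at least once in every frame, which maintains its links. Any of its blocks can be *fetched* into a clear register by the procedure of Lemma 4, with each repetition supplied by a walk that ends at that block. Here (D) guarantees that the cap is the block each time.

To build a new block, start with the empty set and add $k$ neurons one at a time. Each is found by searching for a neuron that is neither in the set nor in an earlier block, the earlier blocks being fetched in turn. Then fetch the new block's predecessor, and hit the rectangle from it to the new block twice per frame for $H$ frames.

In the ideal run the blocks depend only on the outcomes of $\mathtt{pick}$, so they are independent of the chain fibers and the memory fiber. Hence the supposition above fails with probability $O(ne^{-kp})$.

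In the same way we build $Q_0,\dots,Q_m$ in $Y$, chained through $Y^*$. Put
$$U=P_1\cup\dots\cup P_m,\qquad V=Q_1\cup\dots\cup Q_m .$$

**Sweeps.** From now on, every frame contains a *sweep*. It consists of one pass for each integer $d$ with $|d|<m$. In this pass both chains are walked, staggered so that $Q_{x+d}$ fires exactly one step after $P_x$, and the memory fiber is enabled in those steps.

A sweep hits every synapse in $U\times V$ exactly once, and so preserves all their nominal levels. The controller can *skip* a rectangle $P_x\times Q_y$ by disabling the memory fiber in the corresponding step.

A sweep takes at most $8m^2\le0.08\tau$ steps. The other work of a frame consists of $O(1)$ walks and $O(1)$ further steps, so everything fits when $\tau\ge C$. No nominal level in the memory fiber will exceed $3G\le H-g$, so this fiber never disturbs a walk or a drive.

Between reads and writes, each synapse in $U\times V$ has nominal level $2gv$ for an integer $0\le v<3q$, called its *value*. The other synapses of the memory fiber have nominal level zero. Initially all values are zero.

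▶ **Lemma 9** (Read and write). *Given stored neurons $j\in U$ and $i\in V$, the controller can decide in polynomial time whether the synapse $(j,i)$ exists. If it does, the controller can learn its value and replace it by any value. No other value changes.*

**Proof.** We use three operations.

*Raising.* Let $R$ and $S$ be stored subsets of blocks in $U$ and $V$. For $L$ frames, hit the rectangle
$$\mathtt{pad}(R,P_0)\times\mathtt{pad}(S,Q_0)$$
once per frame, in addition to the sweep. This rectangle meets $U\times V$ exactly in $R\times S$. The synapses there get two hits per frame and rise by $L$. Its other synapses get one hit per frame and stay at nominal level zero.

*Erasing.* Suppose $(j,i)$ has nominal level at most $2G$. Find the blocks $P_x\ni j$ and $Q_y\ni i$. Store $P_x\setminus\{j\}$ and $Q_y\setminus\{i\}$, collecting each by $k-1$ searches. Raise both
$$(P_x\setminus\{j\})\times Q_y\qquad\text{and}\qquad\{j\}\times(Q_y\setminus\{i\})$$
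by $2G$, and then skip $P_x\times Q_y$ in $2G$ consecutive sweeps. The nominal level of $(j,i)$ drops to zero, and all others return to where they were. Erasing and then raising $\{j\}\times\{i\}$ writes a value.

*Reading.* Raise $\{j\}\times\{i\}$ by $G$. If the synapse exists and has value $v$, its nominal level is now $G+2gv$. Every other nominal level in the memory fiber is at most $G-2g$.

For $\theta=3q-1,3q-2,\dots,0$, do the following. Imprint $Q_0$ on a register at level $G+2g\theta-g$. Drive $\mathtt{pad}(\{j\},P_0)$, and in the next step let $Y$ take input from the memory fiber, the imprinted register and a clear register. By (D) there are two cases:

- If the synapse exists and $v\ge\theta$, the cap consists of $i$ and $k-1$ neurons of $Q_0$.
- Otherwise the cap is $Q_0$.

Capture the cap, and test whether it contains $i$. Lemma 4 needs a word here, because the sweeps go on hitting synapses into the losing neurons of $V$. Their nominal levels do not change, and those of the winners do not fall, so they remain losers by (D). The proof of the lemma applies to all other neurons.

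An unsuccessful test hits only synapses into $Q_0$, and these fade in the pause that follows. Stop at the first successful test, which occurs at $\theta=v$. Within $U\times V$ it hits only $(j,i)$, raising it by $2g$ to at most $2G$. So we can erase this synapse and write any value, including the old one. If no test succeeds, the synapse does not exist and no value has changed. ◀

**Addresses.** The controller still cannot find a given synapse a second time, unless it keeps the two ends in registers. We let the memory record its own layout. Write each value as three times a *digit* in $\{0,\dots,q-1\}$, plus a *mark* in $\{0,1,2\}$.

▶ **Lemma 10** (Addresses). *WHP, after a polynomial set-up, there is a numbered list of at least $10^{-4}N$ synapses such that the controller, given a number, can read and write the digit of that synapse in polynomial time.*

**Proof.** Let $J=\lfloor mk/2\rfloor\ge k$. Ignoring the direction of synapses, we build a simple path
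$$j_1,\ i_1,\ j_2,\ i_2,\ \dots,\ j_J,\ i_J$$
in the memory fiber, alternating between $U$ and $V$. The synapse $(j_s,i_s)$ gets mark 1, and $(j_{s+1},i_s)$ gets mark 2. The neuron $j_1$ is stored forever.

The path can be followed by searching. The successor of $j_s$ is its unique neighbor along a synapse with mark 1. The successor of $i_s$ is its unique neighbor along a synapse with mark 2. So with a counter we can retrieve any vertex of the path, and test whether a given neuron is on it.

To extend the path, search $U$ or $V$, as appropriate, for a neighbor of its last vertex that is not yet on it. In the ideal run, the new vertex has the law of $\mathtt{pick}$ conditioned on the set of unused neighbors. Hence the probability of any initial segment of the path depends on the memory fiber only through the synapses at its vertices other than the last. Given the segment, the synapses between its last vertex and the unused vertices are still independent, each present with probability $p$. At least $mk/2\ge k$ vertices on each side are unused. So the construction gets stuck with probability at most $2Je^{-kp}$.

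The list consists of all synapses $(j_s,i_{s'})$, in lexicographic order of $(s,s')$. The controller finds the one with a given number by scanning these pairs and counting the synapses that exist. Writing a digit preserves the mark. Since $J\ge\min\{n,k\sqrt\tau\}/60$, Lemma 1 shows that the length of the list is at least $pJ^2/2\ge N/7200$. ◀

### 5.1 The Space Available to a Brain

We consider probabilistic Turing machines with a one-way input, a one-way output and a binary work tape. A brain *simulates* such a machine with probability $1-\varepsilon$ if the two can be coupled so that, with that probability, they perform the same sequence of input and output operations.

▶ **Theorem 11** (Simulation). *For every integer $a\ge2$ there are a constant $C$ and an arrangement of at most $C$ areas with the following property. Let $n\ge C$, let the parameters satisfy (2), and let $\tau$ be a ratio of integers that are at most $n^a$. Let $2\le q\le n$, and let $W=\infty$ or $W\ge k^{Cq}$.*

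*For every probabilistic Turing machine $M$ there is a deterministic controller with $O(\log n)$ bits, independent of the graph, that does the following. On any input on which $M$ uses at most*
$$10^{-4}\,N\,\lfloor\log_2q\rfloor$$
*work squares and at most $\exp(n^3)$ steps, the brain simulates $M$ with probability at least $1-n^{-a}$. It spends at most $n^C$ steps on each step of $M$, set-up included.*

**Proof.** Create the fillers, the chains and the path. Keep the work tape in the list of Lemma 10, with $\lfloor\log_2q\rfloor$ bits in each digit. The controller keeps the state of $M$ and its head position, and simulates a step by one read and one write.

For coin tosses, test whether a neuron returned by $\mathtt{pick}$ lies in $F_1$. These tests are independent, with a common success probability in $[n^{-b},1-n^{-b}]$. Von Neumann's procedure [10] turns them into fair coins: take pairs of tests until the two outcomes differ, and use the first. We cut this loop off like the others.

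All procedures have constant nesting depth and polynomially bounded loops. They use $O(1)$ stored sets and $O(1)$ counters, and the exponent of their running time depends only on $a$. The controller therefore needs $O(\log n)$ bits, and a constant number of registers suffices.

The WHP events concern only the graph and the set-up, and they fail with total probability $O(n^{-a-3})$. Apart from them, an error requires the failure of one of at most $n^C\exp(n^3)$ loops, each of which fails with probability at most $e^{-n^5}$. In particular, rehearsal never causes an error, because the bounds of Lemma 3 do not deteriorate with time. The total failure probability is at most $n^{-a}$.

Finally, suppose there is a ceiling $W\ge k^{Cq}$. Non-link levels are $O(H)=O(gq)$, and $\lambda^g\le k^2$, so non-link weights are at most $k^{O(q)}$ and never reach it. A link synapse is hit at least once in every frame, so once it has reached the ceiling it stays within three levels of it. Its level is thus at least $H-2$ at all times after it is built. This is all that (D) needs for walks, sweeps and fetches. ◀

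With $q=2$, a constant fraction of $N$ synapses hold one bit each, and the weights may saturate at $k^{2C}$. With $q=n$ we meet the upper bound.

▶ **Corollary 12** (Capacity). *Under the assumptions of Theorem 11 with $W=\infty$, let $T=n^e$ for a sufficiently large constant $e$. The greatest length for which a controller of this brain can solve the recall task with deadline $T$, with probability at least $1/2$, is*
$$\Theta\big(p\cdot\min\{n^2,k^2\tau\}\cdot\log n\big).$$
*No other arrangement of a constant number of areas does better by more than a constant factor.*

**Proof.** For the lower bound, take $q=n$, copy the string to the tape, keep sweeping until step $2T$, and write the string out. The upper bound is Theorem 2. ◀

The same task shows that no simulation with polynomial slowdown can exceed the space of Theorem 11, for $q=n$, by more than a constant factor. Apply Theorem 2 to the machine that copies a string to its tape, reads a sufficiently long polynomial padding, and then writes the string.

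The construction uses the rationality of $\tau$ only to locate the ends of frames. For runs of polynomial length, any real $\tau\in[C,n^a]$ will do, since $O(\log n)$ of its digits locate them to within two steps.

## 6 Discussion and open questions

In this model, the space available for computation is set by the number of synapses that can be rehearsed before they fade. Random wiring, the coarseness of the cap, and plasticity that never stops cost only a constant factor in space. The threshold $\tau=(n/k)^2$, beyond which the number of synapses is the only limit, is the time needed to fire every pair of blocks once. For $n=10^7$, $k=10^4$ and steps of 20 ms it is between five and six hours, although our asymptotic theorems do not apply literally at those values.

Several questions remain.

1. **Speed.** Our operations wait for fibers to clear, and find neurons by repeated sampling. Can space close to $N$ be combined with polylogarithmic slowdown after the set-up, say for $\tau\le(n/k)^2$?
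2. **Autonomy.** Can the controller be replaced by interneurons, as in [2], without losing space?
3. **Small weights.** With a large enough polynomial ceiling, the capacity is between $\Omega(N)$ and $O(N\log n)$. Where does it lie? What happens with a constant ceiling, when one synapse can no longer outweigh all the other inputs of a neuron?
4. **Imprecise synapses.** A sweep cancels fading exactly, because all synapses fade at the same known rate. How much capacity survives if the rates differ?
5. **Other forms of homeostasis.** What is the capacity if fading is replaced by normalizing the incoming weights of each neuron, the alternative suggested in [6]?
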